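# A Superpolynomial Query Lower Bound for Generalization under Implication of One Single-Recursive Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Or-introduction replaces a clause that an unknown target clause implies by an equivalent clause that the target θ-subsumes. The new clause can be very large, and it has been asked whether an approximate version of the technique can be efficient. We give a negative answer in a query model that allows unlimited computation and charges only for the sizes of queries and output.

An algorithm may ask whether the target implies a clause, holds in a finite interpretation, or is equivalent to a set of clauses. For targets and inputs of size at most $n$, finding any generalization of the input that the target θ-subsumes has worst-case cost at least $2^{2^{\Omega(\sqrt{\log n})}}$. The same holds for finding a set of clauses equivalent to the target. The targets are single function-free definite clauses over a fixed alphabet, with one recursive literal, which is unary. For such targets both tasks take polynomial time if θ-subsumption queries are allowed. No complexity assumption is used.

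## 1 Introduction

A recursive clause can imply clauses that it does not θ-subsume. Plotkin's least general generalization under θ-subsumption (LGGθ) [14] may therefore be more general than the clause that produced the examples. Idestam-Almquist [9] proposed to repair this by first expanding each example through or-introduction. He found the technique too expensive and ended with two questions. Can the cost be lowered by computing LGGθs approximately? How far can efficient methods for restricted recursive clauses, such as that of Lapointe and Matwin [12], be extended?

The size of the LGGθ does not settle these questions. A learner who can ask whether the target θ-subsumes a clause can prune each LGGθ until it is no longer than the target [15, 4]. One would hope for the same when the learner can ask whether the target *implies* a clause.

In this paper we show that this hope fails already for function-free clauses of the form

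$$p(t)\leftarrow p(s),A_1,\dots,A_k,$$

where $p$ does not occur in the atoms $A_i$. We construct targets $C$ of this form and a clause $P$ that all of them imply. Given $P$ and an implication oracle for $C$, no algorithm can find a clause $E$ such that $C$ θ-subsumes $E$ and $E$ implies $P$, unless its queries and output have more than quasi-polynomial total size. This is so although $C$ itself is such a clause and the atoms to be or-introduced are known. The same bound holds for learning $C$ up to logical equivalence, with sets of clauses as hypotheses.

Khardon [10] and Arias and Khardon [2] learn recursive Horn theories from queries, at a cost exponential in the number of variables per clause. Konev et al. [11] record as open whether this dependence can be made polynomial. For learning from entailment, we show that the total size of the queries cannot be polynomial in the sizes of the target and the positive counterexamples. One clause with one recursive literal suffices.

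We use the terminology of logic programming [13], without equality. Section 2 gives the definitions and the polynomial algorithm for θ-subsumption queries. Section 3 contains the construction and the lower bounds. Section 4 discusses related work and the limits of the result.

## 2 Preliminaries

We first recall or-introduction. We then describe the clauses to be learned and the queries that a learner may ask.

### 2.1 Reduction of Generalization

A clause is a finite set of literals. Its *size* $|E|$ is one plus its number of symbol occurrences. The size of a set of clauses is the sum of their sizes.

**Definition 1.** We write $C\preceq D$, and say that $C$ *θ-subsumes* $D$, if $C\theta\subseteq D$ for some substitution $\theta$. We write $C\Rightarrow D$, and say that $C$ *implies* $D$, if $C\models D$.

Let $P$ be a clause and $\Omega$ a finite set of atoms. Or-introduction forms all clauses obtained by adding each atom of $\Omega$ to $P$, either positively or negatively. Their LGGθ is the *expansion* of $P$ by $\Omega$, and it is logically equivalent to $P$ [9]. The aim is to choose $\Omega$ so that the target θ-subsumes the expansion. To cover approximations, we ask for much less.

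**Definition 2.** Let $C\Rightarrow P$. A clause $E$ is a *reduction of $P$ for $C$* if $C\preceq E$ and $E\Rightarrow P$.

A reduction need not be equivalent to $P$, and it need only work for one target.

*Example 1.* Let $C=(p(t)\leftarrow p(s),r(s,t))$ and $P=(p(c)\leftarrow p(a),r(a,b),r(b,c))$. Then $C$ implies $P$ but does not θ-subsume it. The expansion of $P$ by $\{p(b)\}$ is a reduction of $P$ for $C$, and so is $C$.

### 2.2 Path Clauses

**Definition 3.** A *path clause* is a clause $p(t)\leftarrow p(s),A_1,\dots,A_k$ in which all arguments are variables, no $A_i$ has the predicate $p$, and both $s$ and $t$ occur in $A_1,\dots,A_k$. The $A_i$ are its *side atoms*.

A *database* $M$ is a finite set of ground atoms without the predicate $p$. Its *elements* are the terms that occur as arguments. A *match* of a path clause in $M$ is a substitution $\mu$ that sends all side atoms into $M$. The match gives a *step* from $s\mu$ to $t\mu$. For a set $T$ of path clauses, a *$T$-path* is a sequence of consecutive steps given by clauses of $T$.

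For an arbitrary clause $E$, let $E^\circ$ be obtained by replacing its variables by distinct new constants. Let $M(E)$ consist of the atoms that occur negatively in $E^\circ$ and do not have the predicate $p$.

**Lemma 4 Implication by paths.** *Let $T$ be a set of path clauses and $E$ a non-tautological clause. Then $T\models E$ if and only if there are literals $\neg p(a)$ and $p(b)$ in $E^\circ$ and a $T$-path from $a$ to $b$ in $M(E)$. In that case $E$ follows from at most $|E|$ clauses of $T$.*

*Proof.* Let $B$ be the set of atoms that occur negatively in $E^\circ$. Then $T\models E$ if and only if the least Herbrand model of $T\cup B$ contains an atom that occurs positively in $E^\circ$. This model consists of $B$ and the atoms $p(b)$ such that a $T$-path leads to $b$ from some $a$ with $p(a)\in B$. For the last claim, take a path that repeats no element. ∎

Similarly, the true atoms of a finite interpretation, other than those for $p$, form a database whose constants are domain elements. The interpretation is a model of $T$ if and only if the extension of $p$ is closed under $T$-paths in this database.

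### 2.3 Queries

We follow Angluin's model of learning with queries [1].

**Definition 5.** A *query algorithm* is a possibly randomized procedure that may ask the following about an unknown target clause $C$.

1. An *implication query* is a clause $E$. The answer tells whether $C\Rightarrow E$.
2. A *model query* is a finite interpretation. The answer tells whether it is a model of $C$.
3. An *equivalence query* is a finite set of clauses $H$. The answer is "yes" if $H$ is equivalent to $C$. Otherwise it is a clause that follows from exactly one of $C$ and $H$. This counterexample is *positive* if it follows from $C$, and *negative* otherwise.

The output is a finite set of clauses. The *cost* of a run is the total size of the queries and the output, where an interpretation is charged its number of elements.

Computation is free. The clauses in queries and output may be non-Horn and may contain any symbols.

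Suppose instead that the learner can ask *θ-subsumption queries*, that is, whether $C\preceq E$. The known method of generalizing and pruning [15, 4] then applies to path clauses. We include it for comparison.

**Algorithm 1** Pruned generalization

*Input:* a non-tautological clause $P$ with $C\Rightarrow P$, and optionally a previous output $E$.

1. For each pair of distinct elements $a,b$ of $M(P)$, form $P_{ab}=(p(b)\leftarrow p(a),M(P))$, with the elements replaced by distinct variables.
2. For each $P_{ab}$ such that $C\preceq P_{ab}$:
   - replace $E$ by the LGGθ of $E$ and $P_{ab}$, or by $P_{ab}$ if $E$ is undefined;
   - delete literals from $E$ one at a time, as long as $C\preceq E$ is preserved.
3. Output $E$.

**Proposition 6 Learning with θ-subsumption queries.** *Let the target $C$ be a path clause. With θ-subsumption queries, Algorithm 1 finds a reduction of $P$ for $C$ in time polynomial in $|C|$ and $|P|$. With equivalence queries as well, a clause equivalent to $C$ can be found in time polynomial in $|C|$ and the sizes of the counterexamples, all of which are positive.*

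*Proof.* After each pruning $E$ is minimal with $C\preceq E$, so $E=C\theta$ for some $\theta$. All arguments in $E$ are variables. Hence $E$ has no more literals or variables than $C$, which gives the time bound. The output θ-subsumes $P_{ab}$ for every step of $C$ between distinct elements $a,b$ of $M(P)$. By lemma 4 it implies $P$.

To learn $C$, start with the empty hypothesis and apply Algorithm 1 to each counterexample and the current hypothesis. Every hypothesis follows from $C$, so the counterexamples are positive. If $E'$ succeeds $E$, then $E'\gamma\subseteq E$ for some $\gamma$, and minimality gives $E'\gamma=E$. The two clauses are not variants, since only $E'$ implies the counterexample. Thus $E'$ has more variables than $E$, and this can happen at most $|C|$ times. ∎

## 3 A Lower Bound for Reduction of Generalization

We now prove that proposition 6 has no counterpart for the queries of definition 5. After an outline, we define the examples and targets, show that small queries do not tell the targets apart, and derive the bounds.

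### 3.1 The Main Idea

There will be $2^m$ example clauses, none of which follows from the others. Every target θ-subsumes all of them. The targets differ by a *key*, which decides, for many pairs of atoms, which atom of the pair occurs in the body.

A small database can accommodate a noticeable fraction of the keys only if, for some groups of these pairs, it contains both atoms of nearly every pair. The target is built so that its image then contains a path of example steps with the same end points. Every target can follow this path, whatever its key. A θ-subsumption query distinguishes one step from a path, but an implication query does not.

The difficulty lies in the word "nearly". A query may test a few key bits in every part of the clause. We use hash functions to provide many alternative paths, so that one of them survives all these tests.

### 3.2 Examples and Targets

Fix $d\geq4$. Let $m=2^d$, and let $q$ be a prime with $m^3\leq q\leq2m^3$. Put

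$$L=2^{m/3},\qquad N=2q^2+1.$$

Let $F=\{0,\dots,q-1\}$, with arithmetic modulo $q$. An *index* is a number $i\in\{0,\dots,q^2-1\}$, and indices are added modulo $q^2$. The *digits* $i',i''\in F$ of $i$ are given by $i=i'+qi''$. A *seed* is a nonzero $r\in F$. It defines the hash function

$$h_r(i)=i'+ri''\in F.$$

The following properties are immediate.

- **(H1)** Each $h_r$ maps the indices onto $F$.
- **(H2)** Distinct indices with the same value under $h_r$ differ in both digits.
- **(H3)** Two distinct indices have the same value under $h_r$ for at most one seed $r$.

A *node* is a binary string $\nu$ of length at most $d$. Its *height* is $d$ minus its length. The root is the empty string $\varepsilon$. The $m$ nodes of height 0 are the *leaves*. Every other node $\nu$ is *inner* and has the children $\nu0$ and $\nu1$. A *word* $x$ assigns a bit $x_\nu$ to each leaf $\nu$.

Besides $p$ we use the predicates $\mathit{bit}_0$, $\mathit{bit}_1$, $\mathit{next}$, $\mathit{opp}$, $\mathit{step}$ and $\mathit{sel}$, of arities 1, 1, 2, 2, 3 and 5. The examples and targets have a distinguished variable $z$. The *idle atoms* of such a clause are

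$$\mathit{bit}_0(z),\quad \mathit{bit}_1(z),\quad \mathit{step}(v,v,z),\quad \mathit{sel}(z,v_1,v_2,v_3,v_4),$$

where $v,v_1,\dots,v_4$ range over all its variables. A substitution that fixes $z$ and maps the variables of one such clause to variables of another sends idle atoms to idle atoms.

**Definition 7.** For a word $x$, the *example* $D_x$ is the path clause with head $p(t)$ and recursive literal $p(s)$ whose side atoms are its idle atoms and the following. In (D3)–(D5), $\nu$ ranges over the inner nodes, $i$ over the indices and $j$ over $\{0,1\}$.

- **(D1)** $\mathit{step}(s,t,c_\varepsilon)$.
- **(D2)** $\mathit{bit}_{x_\nu}(c_\nu)$ for each leaf $\nu$.
- **(D3)** $\mathit{next}(e_{\nu,i},e_{\nu,i+1})$ and $\mathit{opp}(w_\nu^j,w_\nu^{1-j})$.
- **(D4)** $\mathit{sel}(c_\nu,w_\nu^j,e_{\nu,0},c_{\nu0},c_{\nu1})$.
- **(D5)** $\mathit{sel}(c_\nu,w_\nu^j,e_{\nu,i},z,z)$ whenever $(i,j)\neq(0,0)$.

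We write $\Delta$ for the set of all $2^m$ examples.

The examples differ only in their $m$ atoms (D2).

**Lemma 8 Independence of the examples.** *For each word $x$ there is an interpretation $I_x$ in which $D_y$ is false if and only if $y=x$. Hence a set of clauses that follows from $k$ examples is false in at most $k$ of the $I_x$, and implies at most $k$ examples.*

*Proof.* The domain of $I_x$ is the disjoint union of $\{S,T,\bot\}$, the nodes, the indices, and the pairs $(i,j)$ of an index and a bit. The predicates are interpreted as follows.

- $p$ holds only of $S$.
- $\mathit{step}$ holds of $(S,T,\varepsilon)$ and of all triples $(v,v,\bot)$.
- $\mathit{bit}_j$ holds of $\bot$ and of the leaves $\nu$ with $x_\nu=j$.
- $\mathit{next}$ relates each index $i$ to $i+1$, and $\mathit{opp}$ relates each pair $(i,j)$ to $(i,1-j)$.
- $\mathit{sel}(c,w,e,c',c'')$ holds if and only if $c=\bot$, or $w$ is not the pair $(e,0)$, or $c$ is an inner node with $c'=c0$ and $c''=c1$.

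The assignment

$$s\mapsto S,\quad t\mapsto T,\quad z\mapsto\bot,\quad c_\nu\mapsto\nu,\quad e_{\nu,i}\mapsto i,\quad w_\nu^j\mapsto(0,j)\tag{1}$$

falsifies $D_x$.

Conversely, suppose that an assignment falsifies $D_y$. The values of $s$ and $t$ differ, so (D1) gives $c_\varepsilon$ the value $\varepsilon$. The idle atom $\mathit{step}(s,s,z)$ gives $z$ the value $\bot$. We show by induction from the root that each $c_\nu$ has the value $\nu$.

Assume this for an inner node $\nu$. By the $\mathit{opp}$ atoms, some $w_\nu^j$ has a value of the form $(g,0)$. By the $\mathit{next}$ atoms, the variables $e_{\nu,i}$ take all indices as values, so one of them has the value $g$. For these $i$ and $j$ the atom $\mathit{sel}(c_\nu,w_\nu^j,e_{\nu,i},z,z)$ is false. It is therefore not among (D5), so $(i,j)=(0,0)$. Now (D4) forces $c_{\nu0}$ and $c_{\nu1}$ to have the values $\nu0$ and $\nu1$.

At the leaves, (D2) then gives $y=x$. Finally, a set that follows from $k$ examples is true in $I_x$ whenever $D_x$ is not one of them, and then it does not imply $D_x$. ∎

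We turn to the targets. Let $\rho$ denote a sequence of seeds, and $\rho r$ its extension by the seed $r$. Besides $z$, a target has the following variables.

- There is a variable $c_{\nu,\rho,a}$ for each node $\nu$, each $\rho$ whose length is the height of $\nu$, and each $a\in F$. For a leaf, $\rho$ is the empty sequence $()$.
- For each $\rho$ of length $d$ there are variables $u_{\rho,0},\dots,u_{\rho,q}$, where $u_{\rho,0}$ is $s$ and $u_{\rho,q}$ is $t$.
- A *block* is a pair $\beta=(\nu,\rho)$ with $\nu$ of height $k\geq1$ and $\rho$ of length $k-1$. It has a variable $e_{\beta,i}$ for each index $i$, and variables $w^0_{\beta,\ell},w^1_{\beta,\ell}$ for $1\leq\ell\leq N$.

The *parents* of the block $(\nu,\rho)$ are the variables $c_{\nu,\rho r,a}$, for all seeds $r$ and all $a\in F$. A *key* $\sigma$ assigns a bit $\sigma(\beta,\ell,i)$ to each block $\beta$, each $1\leq\ell\leq N$ and each index $i$.

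**Definition 9.** The *target* $C_\sigma$ is the path clause with head $p(t)$ and recursive literal $p(s)$ whose side atoms are its idle atoms and the following. In (C3)–(C6), $\beta=(\nu,\rho)$ ranges over the blocks, $c=c_{\nu,\rho r,a}$ over the parents of $\beta$, and $\ell,i,j$ over all their values.

- **(C1)** $\mathit{step}(u_{\rho,a},u_{\rho,a+1},c_{\varepsilon,\rho,a})$ for each $\rho$ of length $d$ and each integer $0\leq a<q$.
- **(C2)** For each leaf $\nu$, the atom $\mathit{bit}_0(c_{\nu,(),0})$ and the atoms $\mathit{bit}_1(c_{\nu,(),a})$ with $a\neq0$.
- **(C3)** $\mathit{next}(e_{\beta,i},e_{\beta,i+1})$ and $\mathit{opp}(w^j_{\beta,\ell},w^{1-j}_{\beta,\ell})$.
- **(C4)** $\mathit{sel}(c,w^j_{\beta,\ell},e_{\beta,i},c_{\nu0,\rho,i'},c_{\nu1,\rho,i''})$ whenever $h_r(i)=a$.
- **(C5)** $\mathit{sel}(c,w^j_{\beta,\ell},e_{\beta,i},z,z)$ whenever $h_r(i)\neq a$.
- **(C6)** $\mathit{sel}(c,w^j_{\beta,\ell},e_{\beta,i},z,z)$ whenever $j=\sigma(\beta,\ell,i)$.

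Only (C6) depends on the key. Each target and each example has $O(mq^{d+1})$ variables, and the alphabet is fixed. Their sizes are therefore $2^{O(d^2)}$.

**Lemma 10 Targets θ-subsume examples.** *For every key $\sigma$ and every word $x$, $C_\sigma\preceq D_x$.*

*Proof.* We hash $x$ from the leaves upwards. For a leaf $\nu$, put $f(\nu,())=x_\nu$. For a block $\beta=(\nu,\rho)$, let $i_\beta$ be the index with digits $f(\nu0,\rho)$ and $f(\nu1,\rho)$, and put $f(\nu,\rho r)=h_r(i_\beta)$.

Let $\theta$ fix $z$ and act as follows, where $\beta=(\nu,\rho)$ in the last two items.

- $c_{\nu,\rho,a}\mapsto c_\nu$ if $a=f(\nu,\rho)$, and $c_{\nu,\rho,a}\mapsto z$ otherwise.
- $u_{\rho,a}\mapsto s$ if $a\leq f(\varepsilon,\rho)$, and $u_{\rho,a}\mapsto t$ otherwise.
- $e_{\beta,i}\mapsto e_{\nu,i-i_\beta}$.
- $w^j_{\beta,\ell}\mapsto w^1_\nu$ if $j=\sigma(\beta,\ell,i_\beta)$, and $w^j_{\beta,\ell}\mapsto w^0_\nu$ otherwise.

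Then $\theta$ fixes $s$ and $t$. It sends (C1) to (D1) or to idle atoms, (C2) to (D2) or to idle atoms, and (C3) to (D3).

Consider an atom from (C4)–(C6). If $c\theta=z$, its image is idle. Otherwise $c\theta=c_\nu$ and $a=h_r(i_\beta)$, and there are two cases.

*Case 1: $i=i_\beta$.* An atom (C4) is sent to (D4). There is no atom (C5). An atom (C6) is sent to $\mathit{sel}(c_\nu,w^1_\nu,e_{\nu,0},z,z)$, which is among (D5).

*Case 2: $i\neq i_\beta$.* The atoms (C5) and (C6) are sent to (D5). For an atom (C4) we have $h_r(i)=h_r(i_\beta)$, so by (H2) both digits of $i$ differ from those of $i_\beta$. Its last two arguments are therefore sent to $z$, and its image is again among (D5). ∎

### 3.3 Small Queries Do Not Reveal the Key

**Definition 11.** Let $\mu$ be a match of $C_\sigma$ in a database $M$. An index $i$ is *open* for $(\beta,\ell)$ if, for some parent $c$ of $\beta$ and some bit $j$,

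$$\mathit{sel}(c,w^j_{\beta,\ell},e_{\beta,i},z,z)\mu\notin M.$$

The match is *dense* if for every block $\beta$ there is an $\ell$ such that at most $m$ indices are open for $(\beta,\ell)$. The key $\sigma$ is *good* for $M$ if every match of $C_\sigma$ in $M$ is dense.

**Lemma 12 Most keys are good.** *Let $M$ have at most $L$ elements. A uniformly random key is good for $M$ with probability at least $1-2^{-m}$.*

*Proof.* Fix a block $\beta$. Fix also elements of $M$ as values of $z$, of the parents of $\beta$, and of the $e_{\beta,i}$. These are at most $N$ variables, so there are at most $L^N$ choices.

Given this choice, a pair of values for $(w^0_{\beta,\ell},w^1_{\beta,\ell})$ determines the open indices, independently of $\ell$ and of the key. Call the pair *sparse* if it has more than $m$ open indices.

Suppose that $(w^0_{\beta,\ell},w^1_{\beta,\ell})$ is mapped to a given sparse pair. For each open index $i$, the atoms (C6) exclude at least one value of $\sigma(\beta,\ell,i)$. So all atoms (C6) for $(\beta,\ell)$ are mapped into $M$ with probability at most $2^{-m-1}$. The probability that this happens for some sparse pair is at most $L^2\,2^{-m-1}$.

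For different $\ell$ these events depend on disjoint sets of key bits. Hence the probability that some match uses a sparse pair for every $\ell$ in the block $\beta$ is at most

$$L^N\left(L^2\,2^{-m-1}\right)^N=2^{-N}.$$

There are at most $mq^{d-1}\leq q^d\leq2^{q^2}$ blocks. The key therefore fails to be good with probability at most $2^{q^2-N}\leq2^{-m}$. ∎

**Lemma 13 A dense match contains a path of examples.** *If $\mu$ is a dense match of $C_\sigma$ in $M$, then there is a $\Delta$-path of $q$ steps from $s\mu$ to $t\mu$ in $M$.*

*Proof.* For each block $\beta$ choose $\ell_\beta$ such that the set $O_\beta$ of indices open for $(\beta,\ell_\beta)$ has at most $m$ members.

We first choose seeds $r_1,\dots,r_d$, in this order. Write $\rho_k=(r_1,\dots,r_k)$. Once $\rho_{k-1}$ is chosen, put $\beta_\nu=(\nu,\rho_{k-1})$ for every node $\nu$ of height $k$. There are at most $m/2$ such nodes, and each $O_{\beta_\nu}$ contains fewer than $m^2/2$ pairs of distinct indices. By (H3), fewer than $m^3/4<q-1$ seeds identify one of these pairs. So we can choose $r_k$ such that $h_{r_k}$ is injective on $O_{\beta_\nu}$ for every $\nu$ of height $k$.

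Fix an integer $0\leq a<q$. It suffices to find an example that gives a step from $u_{\rho_d,a}\mu$ to $u_{\rho_d,a+1}\mu$.

We define values $a_\nu\in F$ from the root downwards, starting with $a_\varepsilon=a$. Let $\nu$ be an inner node of height $k$. By (H1) some index has the value $a_\nu$ under $h_{r_k}$, and at most one such index lies in $O_{\beta_\nu}$. We can therefore choose an index $i_\nu$ such that

$$h_{r_k}(i_\nu)=a_\nu,\quad\text{and no other index with this value lies in }O_{\beta_\nu}.\tag{2}$$

Let $a_{\nu0}$ and $a_{\nu1}$ be the digits of $i_\nu$. For a leaf $\nu$, let $y_\nu=0$ if $a_\nu=0$, and $y_\nu=1$ otherwise. This defines a word $y$.

Define a substitution $\eta$ from the variables of $D_y$ to those of $C_\sigma$. In the following, $k$ is the height of $\nu$, and for inner $\nu$ we write $\beta=\beta_\nu$ and $\ell=\ell_\beta$.

- $z\mapsto z$, $\ s\mapsto u_{\rho_d,a}$ and $t\mapsto u_{\rho_d,a+1}$.
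- $c_\nu\mapsto c_{\nu,\rho_k,a_\nu}$.
- $e_{\nu,i}\mapsto e_{\beta,i+i_\nu}$.
- $w^1_\nu\mapsto w^{b}_{\beta,\ell}$ and $w^0_\nu\mapsto w^{1-b}_{\beta,\ell}$, where $b=\sigma(\beta,\ell,i_\nu)$.

We check that $\eta\mu$ is a match of $D_y$. The substitution $\eta$ sends idle atoms to idle atoms, and (D1)–(D4) to (C1)–(C4) respectively. It sends the atom (D5) with $(i,j)=(0,1)$ to (C6). All these images are mapped into $M$ by $\mu$.

There remain the atoms (D5) with $i\neq0$. If $h_{r_k}(i+i_\nu)\neq a_\nu$, the image under $\eta$ is an atom (C5). Otherwise (2) shows that $i+i_\nu$ is not open for $(\beta,\ell)$. Since $c_\nu\eta$ is a parent of $\beta$, the image under $\eta\mu$ then lies in $M$ by definition 11. ∎

**Theorem 14 Indistinguishability of targets.** *Let $E$ be a clause, and let $\sigma$ be good for $M(E)$. Then:*

1. *$C_\sigma\Rightarrow E$ if and only if $\Delta\models E$.*
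2. *If $C_\sigma\preceq E$, then $E$ follows from at most $q$ examples.*

*Likewise, if $\sigma$ is good for the database of a finite interpretation, then that interpretation is a model of $C_\sigma$ if and only if it is a model of $\Delta$.*

*Proof.* By lemma 10, every step given by an example is also given by $C_\sigma$. By lemma 13, in a database for which $\sigma$ is good, every step given by $C_\sigma$ can be replaced by a $\Delta$-path. So the two kinds of paths connect the same pairs of elements. Claim 1 and the claim on interpretations follow from lemma 4 and the remark after it, the case of a tautology being trivial.

If $C_\sigma\preceq E$, there is a match $\mu$ in $M(E)$ with $\neg p(s\mu)$ and $p(t\mu)$ in $E^\circ$. The path of lemma 13 uses at most $q$ examples, and these imply $E$. ∎

### 3.4 The Lower Bounds

We fix how equivalence queries are answered, using any fixed ordering of clauses. Given $H$, the teacher returns the first clause of $H$ that the target does not imply. If there is none, it returns the first example that $H$ does not imply. If there is none of these either, it returns the target when $H$ does not imply it, and "yes" otherwise. All these answers are correct.

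Below, $\sigma$ is uniformly random and the target is $C_\sigma$. Probabilities are over $\sigma$ and the random choices of the algorithm. The algorithm may know the whole construction, including all the examples, except for $\sigma$.

**Lemma 15 Queries do not help.** *For every query algorithm, the following holds with probability at least $1-2^{-2m/3}$. If the run ends with cost at most $L$, then $\sigma$ is good for $M(E)$ for every clause $E$ of the output.*

*Proof.* Fix the random choices of the algorithm. Consider an *ideal run*, which is stopped just before its cost would exceed $L$. In it, implication and model queries are answered according to $\Delta$. An equivalence query $H$ is answered by the first clause of $H$ that does not follow from $\Delta$, or else by the first example that $H$ does not imply.

Such an answer exists. Indeed, if $\Delta\models H$, then by lemma 4 the set $H$ follows from at most $|H|\leq L<2^m$ examples. By lemma 8 it does not imply all of them.

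The ideal run does not depend on $\sigma$. Its queries and output contain at most $L$ clauses and interpretations, and each has a database with at most $L$ elements. By lemma 12, $\sigma$ is good for all these databases with probability at least $1-L2^{-m}=1-2^{-2m/3}$.

For such a key, theorem 14 shows, query by query, that the real run receives the same answers as the ideal run. If the ideal run is stopped, the real run therefore exceeds cost $L$. If the ideal run gives an output, the real run gives the same output. ∎

Since $m\geq16$, there are $q+1$ distinct words $x_0,\dots,x_q$. For each $k$ take a variant of $D_{x_k}$ in which $s$ and $t$ are renamed to $v_k$ and $v_{k+1}$, and all other variables are new. Let

$$P=\big(p(v_{q+1})\leftarrow p(v_0),\ \text{the side atoms of all these variants}\big).$$

The clause $P$ has size $2^{O(d^2)}$. By lemma 10 every target implies it. In the terminology of [9], every target is an indirect $(q+1)$th root of $P$.

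Or-introduction succeeds on $P$ with $\Omega=\{p(v_1),\dots,p(v_q)\}$. Each choice of signs gives a clause that contains $\neg p(v_k)$ and $p(v_{k+1})$ for some $k$, and hence contains a variant of $D_{x_k}$. So every target θ-subsumes the expansion of $P$ by $\Omega$. The next theorem shows that no small substitute for this expansion can be found.

**Theorem 16 Lower bound for reduction of generalization.** *For every query algorithm, the probability that it ends with cost at most $2^{m/3}$ and outputs a set containing a reduction of $P$ for $C_\sigma$ is at most $2^{-2m/3}$.*

*Proof.* The clause $P$ is false in $I_{x_k}$ for each $k$. To see this, map $v_0,\dots,v_k$ to $S$ and $v_{k+1},\dots,v_{q+1}$ to $T$. In the $k$th variant use assignment (1). In the other variants map $z$ and all $c_\nu$ to $\bot$, and map the variables $e_{\nu,i}$ and $w^j_\nu$ as in (1).

A clause that implies $P$ is thus false in at least $q+1$ of the interpretations $I_x$. On the other hand, suppose that $\sigma$ is good for $M(E)$ and $C_\sigma\preceq E$. By theorem 14 and lemma 8, $E$ is false in at most $q$ of them. So $\sigma$ is not good for the database of any reduction of $P$ for $C_\sigma$, and lemma 15 gives the bound. ∎

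**Theorem 17 Lower bound for learning.** *For every query algorithm, the probability that it ends with cost at most $2^{m/3}$ and outputs a set $H$ that follows from $C_\sigma$ and implies more than $|H|$ examples is at most $2^{-2m/3}$. In particular, the same bound holds for the probability of finding a set equivalent to $C_\sigma$ at this cost.*

*Proof.* Suppose that $\sigma$ is good for $M(E)$ for every $E\in H$, and that $C_\sigma\models H$. By theorem 14, $\Delta\models H$. By lemma 4, $H$ follows from at most $|H|$ examples, and by lemma 8 it implies at most $|H|$ examples. Lemma 15 now gives the first claim. For the second, a set equivalent to $C_\sigma$ implies all $2^m>L$ examples. ∎

**Corollary 18 The bounds in terms of size.** *There is a constant $\alpha>0$ such that the following holds for all large $n$. Every query algorithm that, with probability at least $1/2$ and against every teacher, either*

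1. *finds a reduction of any given implied clause of size at most $n$, or*
2. *finds a set of clauses equivalent to the target,*

*for all target path clauses of size at most $n$ over our seven predicates, has worst-case cost greater than $2^{2^{\alpha\sqrt{\log n}}}$.*

*Proof.* For some constant $\kappa$, the targets, the examples and $P$ all have size at most $2^{\kappa d^2}$. Take the largest $d$ with $2^{\kappa d^2}\leq n$. Then $m\geq2^{\sqrt{(\log n)/\kappa}-1}$, and theorems 16 and 17 apply. ∎

This bound exceeds $2^{(\log n)^k}$ for every fixed $k$ and all large $n$.

## 4 Concluding Remarks

We have shown that, in the query model, generalization under implication cannot be reduced to generalization under θ-subsumption at polynomial or quasi-polynomial cost. Theorem 16 covers every way of approximating the LGGθ in an expansion, provided that the result still implies the input and is θ-subsumed by the target. Theorem 17 shows that it does not help to require only implication by the target. Within the cost bound, a sound output is very unlikely to cover more examples than it has symbols, although the target covers all $2^m$.

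Recursion is the only source of the difficulty. For a clause that does not resolve with itself, implying a non-tautological clause is the same as θ-subsuming it [7]. Non-recursive Horn definitions and conjunctive queries are efficiently learnable with queries [15, 4, 5]. The side atoms of a path clause form a conjunctive query, and an implication query reveals only its reflexive transitive closure. Proposition 6 and corollary 18 separate these two kinds of access.

Several earlier negative results are close to ours. Cohen [6] proves conditional hardness of learning recursive programs from examples, without membership queries. Arias and Khardon [3] show that particular pairing-based algorithms need exponentially many queries, and that membership queries alone do not suffice. Konev et al. [11] prove an unconditional lower bound for $\mathcal{EL}$ ontologies, which have many axioms and existential conclusions. Our bound holds for every query algorithm of definition 5 and for one function-free definite clause.

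Some of our tools are standard. Answering queries so that almost no target is eliminated is the usual adversary method [1, 11]. Hashing along a binary tree with one function per level is due to Wegman and Carter [16]. The idle atoms, which switch off parts of a clause, resemble the devices used to simulate many Datalog rules by one [8].

The result has two limits. First, it concerns access to the target through queries, with sets of clauses as hypotheses. Second, cost is compared with the sizes of the target and the input. Our positive counterexamples have size at most $n$, but a negative counterexample is a clause of the learner's own hypothesis. We therefore do not exclude a learner that counts as polynomial only because it provokes huge negative counterexamples with huge hypotheses. This cannot occur when all hypotheses follow from the target.

It remains open whether path clauses require cost $2^{n^{\Omega(1)}}$. Our targets have quasi-polynomial size in $m$ because they contain variables for every sequence of seeds. A construction of polynomial size with the same properties would give that bound.

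## References

1. D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.
2. M. Arias and R. Khardon. Learning closed Horn expressions. *Information and Computation*, 178, 2002.
3. M. Arias and R. Khardon. The subsumption lattice and query learning. *Journal of Computer and System Sciences*, 72, 2006.
4. B. ten Cate, V. Dalmau and P. G. Kolaitis. Learning schema mappings. *ACM Transactions on Database Systems*, 38, 2013.
5. B. ten Cate, M. Funk, J. C. Jung and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters*, 183, 2024. arXiv:2208.10255.
6. W. W. Cohen. Pac-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research*, 2, 1995.
7. G. Gottlob. Subsumption and implication. *Information Processing Letters*, 24, 1987.
8. G. Gottlob and C. Papadimitriou. On the complexity of single-rule datalog queries. *Information and Computation*, 183, 2003.
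9. P. Idestam-Almquist. Generalization under implication by using or-introduction. In *Proceedings of the European Conference on Machine Learning*. Springer-Verlag, 1993.
10. R. Khardon. Learning function-free Horn expressions. *Machine Learning*, 37, 1999.
11. B. Konev, C. Lutz, A. Ozaki and F. Wolter. Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research*, 18, 2018. arXiv:1709.07314.
12. S. Lapointe and S. Matwin. Sub-unification: A tool for efficient induction of recursive programs. In *Proceedings of the Ninth International Conference on Machine Learning*. Morgan Kaufmann, 1992.
13. J. W. Lloyd. *Foundations of Logic Programming*. Springer-Verlag, second edition, 1987.
14. G. D. Plotkin. *Automatic Methods of Inductive Inference*. PhD thesis, Edinburgh University, 1971.
15. C. Reddy and P. Tadepalli. Learning Horn definitions: Theory and an application to planning. *New Generation Computing*, 17, 1999.
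16. M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22, 1981.
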